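# Stabilized SQP with squared slacks: the golden rate without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract** When inequality constraints are converted into equalities by squared slack variables, stabilized sequential quadratic programming (sSQP) is known to converge superlinearly near a noncritical multiplier satisfying strict complementarity. We ask what this iteration does when no multiplier is strictly complementary. For data with Lipschitzian second derivatives, we show that at every noncritical multiplier of maximal support there is an open cone of nearby starting points from which the method converges linearly, with exact ratios independent of the problem. The ratio is $(3-\sqrt5)/2$ for the primal iterates and the multipliers of weakly active constraints, and $(\sqrt5-1)/2$ for the slacks of these constraints. No constraint qualification or second-order optimality condition is needed, and the number of weakly active constraints is arbitrary. Conversely, if a sequence converges to such a solution, keeping these multipliers positive and these slacks nonzero, and the ratios of successive slacks have limits, then all the limits equal $(\sqrt5-1)/2$. With one weakly active constraint, the same rate occurs for almost every initial quotient of the multiplier and the squared slack, provided the other initial errors are small relative to the slack.

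**Keywords** Stabilized SQP · Squared slack variables · Strict complementarity · Noncritical multipliers · Irregular singularity · Linear convergence

**Mathematics Subject Classification (2000)** 90C30 · 90C55 · 65K05

## 1 Introduction

We are concerned with the problem

$$\text{minimize}_x\ f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0, \tag{1}$$

where $f:\mathbf R^n\to\mathbf R$, $h:\mathbf R^n\to\mathbf R^l$ and $g:\mathbf R^n\to\mathbf R^m$ have Lipschitz-continuous second derivatives near a stationary point $\bar x$. Let $L(x,\lambda,\mu)=f(x)+\langle\lambda,h(x)\rangle+\langle\mu,g(x)\rangle$, and let $\nabla L$ and $\nabla^2L$ be its derivatives in $x$. The set of Lagrange multipliers at $\bar x$ is denoted by $\mathcal M$.

Fix $(\bar\lambda,\bar\mu)\in\mathcal M$. Let $A_+$, $A_0$ and $N$ be the index sets of strongly active constraints ($\bar\mu_i>0$), weakly active constraints ($g_i(\bar x)=\bar\mu_i=0$) and inactive constraints. The critical cone is

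$$C=\{\xi\mid h'(\bar x)\xi=0,\ g'_{A_+}(\bar x)\xi=0,\ g'_{A_0}(\bar x)\xi\le0\},$$

and the second-order sufficient condition (SOSC) is

$$\langle\nabla^2L(\bar x,\bar\lambda,\bar\mu)\xi,\xi\rangle>0\quad\forall\,\xi\in C\setminus\{0\}. \tag{2}$$

Following Izmailov and Solodov [13], the multiplier is *noncritical* if every solution $(\xi,\eta,\zeta)$ of

$$\begin{gathered}\nabla^2L(\bar x,\bar\lambda,\bar\mu)\xi+h'(\bar x)^T\eta+g'(\bar x)^T\zeta=0,\quad \xi\in C,\\ \zeta_{A_0}\ge0,\quad\langle\zeta_{A_0},g'_{A_0}(\bar x)\xi\rangle=0,\quad\zeta_N=0\end{gathered}\tag{3}$$

has $\xi=0$. This is weaker than SOSC. By [13, Proposition 3 and Remark 1], which rest on [5, 11], it is equivalent to the error bound

$$\|x-\bar x\|+\operatorname{dist}((\lambda,\mu),\mathcal M)=O\big(\|(\nabla L(x,\lambda,\mu),\,h(x),\,\min\{\mu,-g(x)\})\|\big) \tag{4}$$

for all $(x,\lambda,\mu)$ near $(\bar x,\bar\lambda,\bar\mu)$.

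Stabilized SQP (sSQP) was introduced in [17]. Applied directly to (1), it converges superlinearly under SOSC [4], while under mere noncriticality its subproblems can be unsolvable [13]. For recent developments see [10, 18]. In [13, Sect. 4], sSQP is applied instead to

$$\text{minimize}_{(x,s)}\ f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)+s^2=0. \tag{5}$$

Given $(x,s,\lambda,\mu)$, the next iterate solves the linear system

$$\nabla L(x,\lambda,\mu)+\nabla^2L(x,\lambda,\mu)(x^+-x)+h'(x)^T(\lambda^+-\lambda)+g'(x)^T(\mu^+-\mu)=0, \tag{6a}$$

$$\mu s^++s\mu^+=\mu s, \tag{6b}$$

$$h(x)+h'(x)(x^+-x)=\sigma(\lambda^+-\lambda), \tag{6c}$$

$$g(x)+g'(x)(x^+-x)+2ss^+-s^2=\sigma(\mu^+-\mu), \tag{6d}$$

where products of vectors are componentwise and

$$\sigma=\|(\nabla L(x,\lambda,\mu),\ 2\mu s,\ h(x),\ g(x)+s^2)\|. \tag{7}$$

The initial slack proposed there is

$$s^0=\sqrt{\max\{0,-g(x^0)\}}. \tag{8}$$

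Near a noncritical multiplier with $A_0=\emptyset$, this method converges superlinearly [13, Theorem 2]. If $A_0\ne\emptyset$, the multiplier is critical for (5) [13, Proposition 5], and that analysis stops. Our question is whether (6) converges in this case, and at what rate. We work under the following hypothesis.

**Assumption A** The multiplier $(\bar\lambda,\bar\mu)$ is noncritical, $A_0\ne\emptyset$, and $\mu_{A_0}=0$ for all $(\lambda,\mu)\in\mathcal M$.

The last requirement says that $\bar\mu$ has maximal support, as is the case throughout the relative interior of $\mathcal M$. By (4), noncriticality is an open property in $\mathcal M$. Thus, if no multiplier is strictly complementary, every noncritical multiplier is a limit of multipliers satisfying Assumption A.

A candidate answer can be read off (6b). If $s_i\mu_i\neq0$, then

$$s_i^+/s_i+\mu_i^+/\mu_i=1. \tag{9}$$

If $\mu_i$ and $s_i^2$ decrease at a common ratio $q^2$, this forces $q+q^2=1$. Accordingly, set

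$$\theta=\frac{\sqrt5-1}{2},\qquad \rho=\theta^2=1-\theta=\frac{3-\sqrt5}{2},\qquad\text{so that}\quad 1-2\rho=\theta^3.$$

The difficulty is to show that this balance is attracting. The weakly active constraints are coupled through a Hessian that may be indefinite or singular, and their gradients may be dependent. We prove that noncriticality always provides a direction along which the balance is stable.

The closest earlier work concerns Newton-type methods at singular solutions. Under 2-regularity in a direction from the null space of the Jacobian, such methods converge with ratio $1/2$ from a starlike domain. This goes back to Griewank [8], and was extended to stabilized methods in [12] and to reformulations of complementarity problems in [6, 15]. That hypothesis fails for the Lagrange system of (5) already in the simplest case; see Example 1.

For certain irregular singularities, ratios other than $1/2$ were found by Griewank and Osborne [9] and by Decker, Keller and Kelley [1]. The idea of balancing one variable against the square of another is taken from that literature, and the scalar recursion of Sect. 4 is of the kind met there. What we add is a result for every problem satisfying Assumption A, with singularities of arbitrary corank and possibly nonisolated multipliers.

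Squared slacks are studied in [2, 7, 16], but we know of no exact rate for them without strict complementarity. Identity (9) has a familiar analogue for interior-point methods [3], which also slow down when strict complementarity fails [14].

In Sect. 2 we treat the case when all inequality constraints are weakly active. In Sect. 3 we reduce the general case to it and obtain the main result, Theorem 1. Section 4 enlarges the domain of convergence for one weakly active constraint, and under strong SOSC. Section 5 shows that, under sign conditions, other limiting ratios are impossible.

Quotients, powers and inequalities involving vectors are componentwise. We write $\mathbf 1$ for the vector of ones, and $\bar s=\sqrt{-g(\bar x)}$.

## 2 Local convergence in the case of weakly active constraints only

In this section Assumption A holds with $A_0=\{1,\dots,m\}$. Then $g(\bar x)=0$ and $\mathcal M=\Lambda\times\{0\}$, where $\Lambda$ is an affine set parallel to $\ker h'(\bar x)^T$. The projection of $\lambda$ onto $\Lambda$ is denoted by $\hat\lambda$.

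Let $V=\ker h'(\bar x)$, and define $G:V\to\mathbf R^m$ by $G\xi=-g'(\bar x)\xi$. Let $H_\lambda$ be the symmetric operator on $V$ induced by $\nabla^2L(\bar x,\lambda,0)$, and put $H=H_{\bar\lambda}$. We have

$$G\xi>0\quad\text{for some }\xi\in V, \tag{10}$$

since otherwise Motzkin's theorem of the alternative gives a multiplier with $\mu\ne0$. Noncriticality reads

$$H\xi=G^T\zeta,\quad\zeta\ge0,\quad G\xi\ge0,\quad\langle\zeta,G\xi\rangle=0\quad\Longrightarrow\quad\xi=0. \tag{11}$$

Consider pairs $v=(w,\nu)\in\mathbf R^m\times\mathbf R^m$ with $w>0$ and all $\nu_i\ne0$; they play the role of $(s^2,\mu)$. Call $v$ *regular* if $2H+G^T\operatorname{diag}(\nu/w)G$ is nonsingular. Near $(v,\bar\lambda)$ with $v$ regular, the linear system

$$H_\lambda\xi=G^T(\nu t),\qquad G\xi=w(\mathbf 1-2t) \tag{12}$$

has a unique solution $(\xi(v,\lambda),t(v,\lambda))\in V\times\mathbf R^m$, as is seen by eliminating $t$. This solution is smooth. The functions $\xi$ and $t$ are positively homogeneous in $v$, of degrees one and zero respectively.

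We first show that (12) describes a step of (6) to leading order. As in [13, 17], the dual step along $\Lambda$ is treated separately. In our setting $\sigma$ may be much smaller than the error.

**Lemma 1** *For every regular $\bar v$ there are $\delta_0,c>0$ with the following property. Let $(x,s,\lambda,\mu)$, $v=(s^2,\mu)$ and $\tau\in(0,\delta_0)$ satisfy*

$$\|v/\tau-\bar v\|\le\delta_0,\qquad\|\lambda-\bar\lambda\|\le\delta_0,\qquad e:=\|x-\bar x\|+\operatorname{dist}(\lambda,\Lambda)+\tau\le\sqrt\tau.$$

*Then (6) has a unique solution, and*

$$\|x^+-\bar x-\xi(v,\hat\lambda)\|+\tau\|\mu^+/\mu-t(v,\hat\lambda)\|\le c\,e\sqrt\tau, \tag{13}$$

$$\|x^+-\bar x\|+\operatorname{dist}(\lambda^+,\Lambda)\le c\,\tau,\qquad\|\lambda^+-\lambda\|\le c\sqrt\tau. \tag{14}$$

*Proof* By (7), $\sigma=O(e)$ and $\tau^{3/2}=O(\|\mu s\|)=O(\sigma)$. Also,

$$\|\min\{\mu,-g(x)\}\|\le\|\min\{\mu,s^2\}\|+\sigma,$$

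so (4) gives $e=O(\sigma+\tau)$. Therefore

$$e^2/\sigma=O(\sigma+\tau^2/\sigma)=O(\sqrt\tau). \tag{15}$$

Eliminate $s^+$ by (9), and put $p=x^+-\bar x$, $\eta=\lambda^+-\hat\lambda$ and $D=\operatorname{diag}(s^2/\mu)$. The matrices $D$ and $D^{-1}$ are bounded. Taylor expansion about $(\bar x,\hat\lambda,0)$ turns (6a), (6c) and (6d) into

$$\begin{aligned}\nabla^2L(x,\lambda,\mu)p+h'(x)^T\eta+g'(x)^T\mu^+&=O(e^2),\\ h'(x)p-\sigma\eta&=O(e^2),\\ g'(x)p-(2D+\sigma I)\mu^+&=-s^2+O(e^2),\end{aligned}$$

where the right-hand sides do not involve the unknowns.

Let $P$ be the orthogonal projector onto $\ker h'(\bar x)^T$. Put $\eta^0=P\eta$, $\eta^1=\eta-\eta^0$, and $E=h'(x)-h'(\bar x)=O(e)$. Applying $P$ to the second equation gives

$$\eta^0=\sigma^{-1}\big(PEp+O(e^2)\big). \tag{16}$$

In the first equation, $\eta^0$ appears only as $E^T\eta^0$. Substitute (16) and use (15). The remaining system for $(p,\eta^1,\mu^+)\in\mathbf R^n\times\operatorname{im}h'(\bar x)\times\mathbf R^m$ differs from

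$$\begin{gathered}\nabla^2L(\bar x,\hat\lambda,0)p+h'(\bar x)^T\eta^1+g'(\bar x)^T\mu^+=0,\\ h'(\bar x)p=0,\qquad g'(\bar x)p-2D\mu^+=-s^2\end{gathered}\tag{17}$$

by $O(\sqrt\tau)$ in the matrix and by $O(e\sqrt\tau)$ in the right-hand side.

Regularity of $\bar v$ implies that, for small $\delta_0$, the operator in (17) has a uniformly bounded inverse. The solution of (17) is $O(\tau)$, and it has $p=\xi(v,\hat\lambda)$ and $\mu^+=\mu\,t(v,\hat\lambda)$. Hence the perturbed system is uniquely solvable. Its solution differs from that of (17) by $O(\tau^{3/2}+e\sqrt\tau)=O(e\sqrt\tau)$, which proves (13).

In particular, $p$ and $\eta^1$ are $O(\tau)$, and $\operatorname{dist}(\lambda^+,\Lambda)=\|\eta^1\|$. Finally, (15) and (16) give $\eta^0=O(\sqrt\tau)$, and (14) follows. □

For $\delta>0$, let $U(v,\delta)$ be the open set of points $(x,s,\lambda,\mu)$ such that, for some $\tau\in(0,\delta)$,

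$$\|(s^2,\mu)-\tau v\|<\delta\tau,\qquad\|x-\bar x\|+\operatorname{dist}(\lambda,\Lambda)<\delta\sqrt\tau,\qquad\|\lambda-\bar\lambda\|<\delta.$$

**Definition 1** A pair $v=(w,\nu)$ with $w>0$ and all $\nu_i\neq0$ is a *golden direction* if there is $\delta>0$ such that the following holds for every starting point in $U(v,\delta)$. All the systems (6) are uniquely solvable, $\lambda^k\to\lambda^*\in\Lambda$ with $\|\lambda^*-\lambda^0\|=O(\|s^0\|)$, and

$$s^k/\theta^k\to s^\infty,\qquad\mu^k/\rho^k\to\mu^\infty,\qquad(x^k-\bar x)/\rho^k\to\xi^\infty,$$

where $s^\infty$ and $\mu^\infty$ have no zero components and $g'(\bar x)\xi^\infty<0$.

It follows from the definition that golden directions form an open cone. We next give a criterion for finding one. It involves the disc

$$\mathcal D=\{\kappa\in\mathbf C\mid|\kappa+2/\theta|\le2\}.$$

Since $2/\theta=1+\sqrt5$, every $\kappa\in\mathcal D$ has $\operatorname{Re}\kappa<-1$, and the real points of $\mathcal D$ lie in $(-6,0)$.

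**Proposition 1** *Let $\xi^*\in V$, let $b\in\mathbf R^m$ have no zero components, and put $y=G\xi^*$ and $B=G^T\operatorname{diag}(b)G$. Suppose that*

$$y>0,\qquad H\xi^*=B\xi^*,\qquad\det(\kappa H-B)\ne0\quad\forall\,\kappa\in\mathcal D. \tag{18}$$

*Then $\bar v=(y/\theta,\,by)$ is a golden direction. Moreover, for small $\delta$, every $\mu^k$ generated from $U(\bar v,\delta)$ has the sign pattern of $b$.*

*Proof* Taking $\kappa=-2/\theta$ in (18) shows that $2H+\theta B$ is nonsingular, so $\bar v$ is regular. Substitution into (12) gives $\xi(\bar v,\bar\lambda)=\rho\xi^*$ and $t(\bar v,\bar\lambda)=\rho\mathbf 1$. For $v=(w,\nu)$ and $\varepsilon\in\mathbf R^m$, define

$$F(v,\lambda)=t(v,\lambda)-\rho\mathbf 1,\qquad\Phi(v,\varepsilon)=\big((\mathbf 1-\varepsilon/\theta)^2w,\ (\mathbf 1+\varepsilon/\rho)\nu\big).$$

Let $T$ be the derivative at zero of $\varepsilon\mapsto\varepsilon+F(\Phi(\bar v,\varepsilon),\bar\lambda)$.

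We claim that the spectral radius of $T$ is less than one. Differentiate (12) at $\bar v=(w,\nu)$ in the direction $(-2w\varepsilon/\theta,\ \nu\varepsilon/\rho)$. The derivative of $t$ is $T\varepsilon-\varepsilon$. Using $1-2\rho=\theta^3$ and $1-\theta^2=\theta$, we find that the derivative $\dot\xi$ satisfies

$$H\dot\xi=G^T(\nu\,T\varepsilon),\qquad G\dot\xi=2w(\theta\varepsilon-T\varepsilon).$$

These relations extend linearly to complex $\varepsilon$. Suppose that $T\varepsilon=z\varepsilon$ with $\varepsilon\ne0$ and $|z|\ge1$. Then $G\dot\xi=2(\theta-z)w\varepsilon\ne0$. Since $\nu/w=\theta b$, we obtain

$$\kappa H\dot\xi=B\dot\xi,\qquad\kappa=\frac2z-\frac2\theta\in\mathcal D,$$

contrary to (18). This proves the claim.

Choose $q\in(\theta,1)$ and a norm on $\mathbf R^m$ in which $\|T\|<q$. By continuity of derivatives,

$$\|\varepsilon+F(\Phi(v,\varepsilon),\lambda)-F(v,\lambda)\|\le q\|\varepsilon\| \tag{19}$$

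for all $(v,\lambda,\varepsilon)$ near $(\bar v,\bar\lambda,0)$.

Take a starting point in $U(\bar v,\delta)$ with its parameter $\tau$, and put

$$\tau_k=\rho^k\tau,\quad v^k=((s^k)^2,\mu^k)/\tau_k,\quad\varepsilon^k=\mu^{k+1}/\mu^k-\rho\mathbf 1,\quad a^k=\varepsilon^k-F(v^k,\hat\lambda^k).$$

By (9), $v^{k+1}=\Phi(v^k,\varepsilon^k)$ holds exactly. Let $e_k$ be the quantity $e$ of Lemma 1 at iterate $k$, with $\tau=\tau_k$.

Suppose that, up to some index, $(v^k,\lambda^k)$ remains in a fixed small neighborhood of $(\bar v,\bar\lambda)$. All constants below are independent of that index and of $\delta$. We have $e_0=O(\sqrt{\delta\tau})$, and (14) gives $e_k=O(\tau_k)$ for $k\ge1$. Thus Lemma 1 applies when $\delta$ is small, and it yields

$$\|a^k\|=O(\sqrt\delta\,\theta^k),\qquad\|\lambda^{k+1}-\lambda^k\|=O(\sqrt\tau\,\theta^k). \tag{20}$$

In particular, $\varepsilon^0=O(\sqrt\delta)$. Next,

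$$\begin{aligned}\varepsilon^{k+1}={}&\big[\varepsilon^k+F(v^{k+1},\hat\lambda^k)-F(v^k,\hat\lambda^k)\big]\\&+\big[F(v^{k+1},\hat\lambda^{k+1})-F(v^{k+1},\hat\lambda^k)\big]+a^{k+1}-a^k.\end{aligned}$$

By (19) and (20), $\|\varepsilon^{k+1}\|\le q\|\varepsilon^k\|+O(\sqrt\delta\,\theta^k)$. Consequently,

$$\|\varepsilon^k\|+\|v^{k+1}-v^k\|=O(\sqrt\delta\,q^k).$$

Summing, we see that $(v^k,\lambda^k)$, including the next iterate, stays within $O(\sqrt\delta)$ of $(\bar v,\bar\lambda)$. For small $\delta$, induction therefore establishes all these estimates for every $k$.

It follows that $v^k\to v^\infty=(w^\infty,\nu^\infty)$, a point close to $\bar v$. Also $\lambda^k\to\lambda^*\in\Lambda$ with $\|\lambda^*-\lambda^0\|=O(\sqrt\tau)$. As $\varepsilon^k$ is small, no component of $s^k$ or $\mu^k$ changes sign. This gives the limits $s^\infty$ and $\mu^\infty$, and the assertion about signs.

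Finally, $F(v^\infty,\lambda^*)=0$, and (13) gives $(x^{k+1}-\bar x)/\tau_k\to\xi(v^\infty,\lambda^*)$. By (12), $G\xi(v^\infty,\lambda^*)=\theta^3w^\infty>0$. □

The key fact is that (18) can always be arranged. It is a statement of linear algebra, in the spirit of the indefinite Finsler–Debreu lemma [13, Lemma 1].

**Lemma 2** *Let $H$ be symmetric, and let (10) and (11) hold. Then there exist $\xi^*\in V$ and $b\in\mathbf R^m$, with no zero components in $b$, satisfying (18). If $\langle H\xi,\xi\rangle>0$ for all $\xi\ne0$ with $G\xi\ge0$, one can take $b>0$.*

*Proof* *Step 1: elimination of $\ker G$.* Put

$$W=(H\ker G)^\perp=\{\xi\in V\mid H\xi\in\operatorname{im}G^T\},\qquad Y=GW.$$

The formula $\beta(G\xi,G\xi')=\langle H\xi,\xi'\rangle$, for $\xi,\xi'\in W$, defines a symmetric bilinear form on $Y$. Suppose that $y\in Y$ and $\zeta\in\mathbf R^m$ satisfy

$$\beta(y,z)=\langle\zeta,z\rangle\quad\forall\,z\in Y. \tag{21}$$

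Write $y=G\xi'$ with $\xi'\in W$. Then $H\xi'-G^T\zeta\in W^\perp=H\ker G$. Subtracting from $\xi'$ a suitable element of $\ker G$, we obtain $\xi$ such that

$$G\xi=y,\qquad H\xi=G^T\zeta. \tag{22}$$

We draw two consequences. First, $Y$ contains a positive vector. Otherwise, Gordan's theorem gives a nonzero $\zeta\ge0$ in $Y^\perp$. Then (21) holds with $y=0$, so (22) and (11) give $G^T\zeta=0$, contradicting (10). Second, the null space of $\beta$ contains no nonzero $y\ge0$. This follows from (22) with $\zeta=0$, and from (11).

It now suffices to find $y>0$ and $\zeta$ with no zero components, satisfying (21), such that

$$\beta_\kappa(z,z')=\kappa\beta(z,z')-\sum_{i=1}^m(\zeta_i/y_i)z_iz_i'$$

is nondegenerate on the complexification of $Y$ for all $\kappa\in\mathcal D$. Indeed, take $b=\zeta/y$, and take $\xi^*$ from (22). If $\kappa H\xi=B\xi$ with $\kappa\in\mathcal D$, then $\xi$ lies in the complexification of $W$, and $G\xi$ lies in the null space of $\beta_\kappa$. Thus $G\xi=0$ and $H\xi=0$. Applying (11) to the real and imaginary parts gives $\xi=0$.

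*Step 2: choice of $y$.* Let $r=\dim Y$. The pointed polyhedral cone $Y\cap\mathbf R^m_+$ has dimension $r$. Hence it has faces $\{0\}=F_0\subset\dots\subset F_r$ with $\dim F_j=j$. For each $j\ge1$, some coordinate vanishes on $F_{j-1}$ but not on $F_j$. These coordinates are distinct, and we number them $1,\dots,r$.

Choose $y^j$ in the relative interior of $F_j$. Then $y^r>0$, $y^j_j>0$, and $y^j_i=0$ for $j<i\le r$. In particular, $z_1,\dots,z_r$ are linear coordinates on $Y$. For small $\epsilon>0$, put $y=\sum_{j=1}^r\epsilon^jy^j$, where $\epsilon^j$ is the $j$th power of $\epsilon$. Then $y>0$, and

$$y_j=\epsilon^j(y_j^j+O(\epsilon)),\qquad j=1,\dots,r.$$

Let $(\beta_{ij})$ be the matrix of $\beta$ in these coordinates, and let $R$ be the index set of its nonzero rows. By Step 1, $R\ne\emptyset$. Put $\zeta_i=\sum_j\beta_{ij}y_j$ for $i\in R$, and $\zeta_i=0$ for all other $i$. Then (21) holds.

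For $i\in R$, let $\pi(i)$ be the least $j$ with $\beta_{ij}\ne0$. By symmetry, $\pi(i)\in R$. As $\epsilon\to0$, the term with $j=\pi(i)$ dominates in $\zeta_i$. Hence $\zeta_i\neq0$ for small $\epsilon$, and the matrix

$$\Pi=(\beta_{ij}y_j/\zeta_i)_{i,j\in R}$$

tends to the zero-one matrix of the map $\pi:R\to R$. The powers of that matrix take finitely many values, so its eigenvalues are zero or of modulus one.

The set $\mathcal D$ is compact, and $|\kappa|>1$ on it. We can therefore fix $\epsilon$ so that $\kappa\Pi-I$ is nonsingular for all $\kappa\in\mathcal D$. The $R\times R$ block of the matrix of $\beta_\kappa$ is

$$S_\kappa=\operatorname{diag}(\zeta_R)\,(\kappa\Pi-I)\,\operatorname{diag}(y_R)^{-1},$$

and is thus nonsingular on $\mathcal D$. All other entries of that matrix are zero.

*Step 3: correction of $\zeta$.* The subspace $Z=\{z\in Y\mid z_R=0\}$ lies in the null space of $\beta$, so $Z\cap\mathbf R^m_+=\{0\}$. By Stiemke's theorem, there is $d>0$ orthogonal to $Z$. On $Y$, the functional $\langle d,\cdot\rangle$ is then a linear combination of the coordinates $z_i$, $i\in R$. Changing $d_R$, we obtain $d\in Y^\perp$ with $d_i>0$ for all $i\notin R$.

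Replace $\zeta$ by $\zeta+\alpha d$, with $\alpha>0$ small. This preserves (21) and makes all components nonzero. The matrix of $\beta_\kappa$ becomes

$$\begin{pmatrix}S_\kappa+O(\alpha)&O(\alpha)\\O(\alpha)&-\alpha Q\end{pmatrix},$$

where $Q$ represents the positive definite form $\sum_{i\notin R}(d_i/y_i)z_i^2$ on $Z$. The last block is absent if $Z=\{0\}$. The determinant is

$$(-\alpha)^{\dim Z}\big(\det S_\kappa\det Q+O(\alpha)\big),$$

uniformly on $\mathcal D$. It is nonzero for small $\alpha$, which proves the first assertion.

*Step 4: positive $b$.* Under the additional hypothesis, the function

$$\tfrac12\langle H\xi,\xi\rangle-\tfrac65\sum_{i=1}^m(G\xi)_i^{5/6}$$

is coercive on $\{\xi\mid G\xi\ge0\}$, and so has a minimizer $\xi^*$ there. At a point where some $(G\xi)_i=0$, its derivative along the direction in (10) is $-\infty$. Hence $y=G\xi^*>0$. With $b=y^{-7/6}$, the first- and second-order optimality conditions say that $H\xi^*=B\xi^*$ and that $H+B/6$ is positive semidefinite.

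Suppose that $\kappa H\xi=B\xi$ with $\xi\ne0$ and $\kappa\in\mathcal D$. By (11), $G\xi\neq0$. Taking the Hermitian product with $\xi$ shows that $1/\kappa$ is real and at least $-1/6$. This is impossible, because the real points of $\mathcal D$ lie in $(-6,0)$. □

## 3 The general case

Now let Assumption A hold with arbitrary $A_+$ and $N$, and put $J=A_+\cup N$. Introducing slacks only for the constraints in $J$ gives the problem

$$\text{minimize}_{(x,s_J)}\ f(x)\quad\text{subject to}\quad h(x)=0,\quad g_J(x)+s_J^2=0,\quad g_{A_0}(x)\le0. \tag{23}$$

Iteration (6)–(7) for (23) is identical to iteration (6)–(7) for (1).

**Lemma 3** *Problem (23) satisfies the hypotheses of Sect. 2 at $(\bar x,\bar s_J)$, with the multiplier $(\bar\lambda,\bar\mu)$. Near this multiplier, its multiplier set coincides with $\mathcal M$. If SOSC holds for (1), it holds for (23).*

*Proof* The multiplier sets of (1) and (23) differ only in that the latter has no sign restriction on $\mu_{A_+}$. Hence they coincide near $(\bar\lambda,\bar\mu)$. By convexity, $\mu_{A_0}=0$ for every multiplier of (23).

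Consider system (3) for (23), with primal unknown $(\xi,\chi_J)$. The rows associated with the slacks read $\bar\mu_i\chi_i+\bar s_i\zeta_i=0$ for $i\in J$. Thus $\chi_{A_+}=0$ and $\zeta_N=0$. The linearized constraints give $\xi\in C$ and $g'_N(\bar x)\xi+2\bar s_N\chi_N=0$. Therefore $(\xi,\eta,\zeta)$ solves (3) for (1). It follows that $\xi=0$, and then $\chi_N=0$.

On the critical cone of (23), $\xi$ belongs to $C$ and determines $\chi_N$ linearly. The Hessian form there is

$$\langle\nabla^2L(\bar x,\bar\lambda,\bar\mu)\xi,\xi\rangle+2\sum_{i\in A_+}\bar\mu_i\chi_i^2.$$

This proves the last assertion. □

We can now state the main result.

**Theorem 1** *Let $f$, $h$ and $g$ have Lipschitzian second derivatives near $\bar x$, and let Assumption A hold. Then there is a nonempty open cone $K\subset\mathbf R^n\times\mathbf R^l\times\mathbf R^m$ with the following property.*

*For every $(x^0,\lambda^0,\mu^0)\in(\bar x,\bar\lambda,\bar\mu)+K$ close enough to $(\bar x,\bar\lambda,\bar\mu)$, iteration (6)–(8) is uniquely defined and converges to $(\bar x,\bar s,\lambda^*,\mu^*)$ for some $(\lambda^*,\mu^*)\in\mathcal M$. The sequences $(x^k-\bar x)/\rho^k$, $s_i^k/\theta^k$ and $\mu_i^k/\rho^k$, $i\in A_0$, have nonzero limits. In particular,*

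$$\frac{\|x^{k+1}-\bar x\|}{\|x^k-\bar x\|}\to\frac{3-\sqrt5}{2},\qquad\frac{\mu_i^{k+1}}{\mu_i^k}\to\frac{3-\sqrt5}{2},\qquad\frac{s_i^{k+1}}{s_i^k}\to\frac{\sqrt5-1}{2},\quad i\in A_0.$$

*If SOSC (2) holds, $K$ can be chosen so that $\mu^k_{A_0}>0$ for all $k$.*

*Proof* Apply Lemma 2 and Proposition 1 to (23), taking $b>0$ if SOSC holds. We obtain a golden direction $\bar v=(w,\nu)$ and a number $\delta$ as in Definition 1. The $x$-part $\xi$ of $\xi^*/\theta$ satisfies $g'_{A_+}(\bar x)\xi=0$ and $-g'_{A_0}(\bar x)\xi=w$.

Define $\zeta$ by $\zeta_{A_0}=\nu$ and $\zeta_J=0$. For small $\alpha>0$, let

$$K=\{\tau((\xi,0,\zeta)+d)\mid\tau>0,\ \|d\|<\alpha\}.$$

For a starting point in $(\bar x,\bar\lambda,\bar\mu)+K$, the parameter $\tau$ is comparable to its distance from $(\bar x,\bar\lambda,\bar\mu)$. Rule (8) gives

$$\begin{gathered}((s^0_{A_0})^2,\mu^0_{A_0})=\tau\big(\bar v+O(\alpha+\tau)\big),\\ s^0_{A_+}=O\big(\sqrt{\tau(\alpha+\tau)}\big),\qquad s_N^0-\bar s_N=O(\tau).\end{gathered}$$

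The errors in $x^0$, $\lambda^0$ and $\mu_J^0$ are $O(\tau)$. Thus, for small $\alpha$ and $\tau$, the starting point belongs to the set $U(\bar v,\delta)$ of problem (23).

The limit multiplier is within $O(\sqrt\tau)$ of $(\bar\lambda,\bar\mu)$, so it lies in $\mathcal M$ by Lemma 3. The limit of $(x^k-\bar x)/\rho^k$ is nonzero because $g'_{A_0}(\bar x)$ maps it to a negative vector. The other assertions follow from Definition 1 and Proposition 1. □

*Example 1* Let $n=m=1$, $l=0$, $f(x)=x^2/2$ and $g(x)=-x$. The Lagrange system of (5) is

$$x-\mu=0,\qquad2\mu s=0,\qquad s^2-x=0.$$

At the origin, the null space of its Jacobian is the $s$-axis. The operator in the definition of 2-regularity along that axis has rows $(1,0,-1)$, $(0,0,2)$ and $(-1,0,0)$ in the variables $(x,s,\mu)$. It is singular, so the theory of [8, 12] does not apply. Theorem 1 does apply. It also covers [13, Example 1], where the subproblems of sSQP applied directly to (1) have no stationary points.

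*Remark 1* Suppose that the gradients of the equality constraints and the strongly active constraints are linearly independent. Then, for (23), the component $\eta^0$ in Lemma 1 is absent, and only the upper bound $\sigma=O(e)$ is needed. In this case Theorem 1 also holds with $\sigma=0$, that is, for the classical Newton–Lagrange method applied to (5).

*Remark 2* Since $1-\rho=\theta$, the sequences in Theorem 1 satisfy

$$x^k+\frac{1+\sqrt5}{2}\,(x^{k+1}-x^k)=\bar x+o(\|x^k-\bar x\|).$$

The appropriate extrapolation factor is therefore the golden ratio, instead of the factor 2 familiar from 2-regular singularities.

## 4 Larger domains of convergence

The cone constructed in Theorem 1 may be narrow. We now show that in two important cases there are many more golden directions. By Lemma 3, we may work in the setting of Sect. 2, so that $m$ is the number of weakly active constraints.

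For regular $v=(w,\nu)$, put $t=t(v,\bar\lambda)$ and

$$\Psi(v)=((\mathbf 1-t)^2w,\ t\nu).$$

**Lemma 4** *If $v$ is regular and $\Psi(v)$ is golden, then $v$ is golden.*

*Proof* Let $\delta$ correspond to $\Psi(v)$ in Definition 1. By (9), (13) and (14), for small $\delta'$ one step of (6) is uniquely defined on $U(v,\delta')$. It maps this set into $U(\Psi(v),\delta)$, with the same $\tau$, and changes $\lambda$ by $O(\sqrt\tau)$. □

**Theorem 2** *Let the hypotheses of Sect. 2 hold.*

*(a) Let $m=1$. There are $b\neq0$ and a closed set $\Gamma$ of measure zero, contained in the segment between $0$ and $-2b$, such that $(w,\nu)$ is golden whenever $w>0$ and $\nu/w\notin\Gamma$. Under SOSC, $b>0$, so that every pair with $w>0$ and $\nu>0$ is golden.*

*(b) Let $m$ be arbitrary, and let $H$ be positive definite on $V$ (strong SOSC). If $y=G\xi>0$, $\zeta>0$ and $H\xi=G^T\zeta$, then $(y,r\zeta)$ is golden for every $r>0$.*

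*Proof* Let $\xi^*$ and $b$ satisfy (18), and put $v_r=(y,rby)$. By Proposition 1, $v_\theta$ is golden. Hence so is $v_r$ for all $r$ near $\theta$.

If $r\ne0$ and $2H+rB$ is nonsingular, then $v_r$ is regular and $r\ne-2$. In that case (12), with $\lambda=\bar\lambda$, has the solution

$$\xi=\frac{r}{2+r}\,\xi^*,\qquad t=\frac{1}{2+r}\,\mathbf 1.$$

For $r\ne-1$, it follows that $\Psi(v_r)$ is a positive multiple of $v_{r^+}$, where

$$r^+=1-\frac1{(1+r)^2}. \tag{24}$$

On $[0,\infty)$ this map is increasing and strictly concave, with fixed points $0$ and $\theta$. Thus every orbit starting at $r>0$ converges to $\theta$. By Lemma 4, $v_r$ is golden whenever the orbit of $r$ avoids $-1$, reaches $(0,\infty)$, and gives only regular pairs.

In case (b), take $\xi^*=\xi$ and $b=\zeta/y>0$. Then $B$ is positive semidefinite, so $\kappa H-B$ can be singular only for real $\kappa\ge0$. Hence (18) holds. Also, $2H+rB$ is positive definite for every $r>0$. This proves (b).

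In case (a), take $\xi^*$ and $b$ from Lemma 2. Every pair $(w,\nu)$ with $w>0$ is a positive multiple of $v_r$, with $r=\nu/(bw)$. Since $B$ has rank one, $\det(2H+rB)$ is affine in $r$. It vanishes at $r=-2$ and not at $r=\theta$. Thus $v_r$ is regular exactly when $r\notin\{0,-2\}$.

In terms of $u=1+r$, the map (24) is $u^+=2-u^{-2}$. If $|u|>1$, then $u^+>1$. The points $u=\pm1$ are sent to the fixed point $1$. Consequently, $v_r$ is golden unless the orbit of $u$ hits zero or stays in $[-1,1]$ forever.

This exceptional set lies in $[-1,1]$ and has open complement. Only countably many points have orbits hitting zero. The set $\Omega$ of points whose orbits stay in $[-1,1]$ forever is covered by its own images under the two maps $u\mapsto\pm(2-u)^{-1/2}$. Hence

$$\operatorname{meas}\Omega\le\int_\Omega(2-u)^{-3/2}\,du.$$

The integrand is less than one on $[-1,1)$, so $\operatorname{meas}\Omega=0$. Let $\Gamma$ be the image of the exceptional set under $u\mapsto b(u-1)$. □

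*Remark 3* Return to problem (1) under Assumption A, with $A_0=\{i\}$ and $A_+=\emptyset$. Theorem 2(a) then has the following consequence for rule (8). For almost every direction $d=(\xi,\eta,\zeta)$ with $g_i'(\bar x)\xi<0$, the convergence and rates in Theorem 1 hold from $(\bar x,\bar\lambda,\bar\mu)+\tau d$ for all small $\tau>0$. If $A_+\ne\emptyset$, the same is true provided the slacks $s^0_{A_+}$ are chosen of order $O(\tau)$.

If $g_i'(\bar x)\xi>0$, rule (8) gives $s_i^0=0$. By (6b), this slack stays zero as long as the subproblems are uniquely solvable, and the constraint is treated as an equality. Thus Theorem 1 cannot hold on a full neighborhood.

## 5 Other convergent sequences

We now drop all restrictions on the starting point. The condition on the slacks in part (b) below has a simple meaning. By (6d), it says that the step satisfies the weakly active inequality constraints of the usual sSQP subproblem for (1).

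**Theorem 3** *Let Assumption A hold, and let a sequence satisfying (6)–(7) converge to $(\bar x,\bar s,\bar\lambda,\bar\mu)$. Suppose that $\mu_i^k>0$ and $s_i^k\ne0$ for all $i\in A_0$ and all large $k$.*

*(a) If $s_i^{k+1}/s_i^k$ has a limit for every $i\in A_0$, then all these limits equal $\theta$, and $\mu_i^{k+1}/\mu_i^k\to\rho$ for all $i\in A_0$.*

*(b) If $s_i^{k+1}/s_i^k\ge1/2$ for all $i\in A_0$ and all large $k$, then*

$$\|x^k-\bar x\|+\|s^k_{A_0}\|^2+\|\mu^k_{A_0}\|=O(\rho^k).$$

*Proof* By Lemma 3, we may assume the setting of Sect. 2. Put

$$w^k=(s^k)^2,\qquad q^k=s^{k+1}/s^k,$$

$$d_k=\|x^k-\bar x\|+\operatorname{dist}((\lambda^k,\mu^k),\mathcal M),\qquad e_k=d_k+\|w^k\|.$$

Write $o_k$ for any quantity that is $o(e_k+e_{k+1})$. We have $\sigma_k=O(e_k)$ and $\|x^{k+1}-x^k\|\le e_k+e_{k+1}$, and all steps tend to zero. Taylor expansion in (6) therefore gives

$$\nabla L(x^{k+1},\lambda^{k+1},\mu^{k+1})=o_k,\qquad h(x^{k+1})=o_k,$$

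$$-g(x^{k+1})=(2q^k-\mathbf 1)w^k+o_k. \tag{25}$$

By (4),

$$d_{k+1}=O\big(\|\min\{\mu^{k+1},(2q^k-\mathbf 1)w^k\}\|\big)+o_k. \tag{26}$$

(a) Let $q_i^k\to q_i$. By (9), $\mu_i^{k+1}/\mu_i^k\to1-q_i$. Since $s_i^k$ and $\mu_i^k$ tend to zero, $q_i\in[0,1]$. Define

$$\gamma_k=\sum_{i:\,q_i\ge\theta}\mu_i^{k+1}+\sum_{i:\,q_i<\theta}w_i^k.$$

Each summand has limiting ratio at most $\rho$, so $\limsup_k\gamma_k^{1/k}\le\rho$.

Consider the $i$th minimum in (26), for large $k$. If $q_i\ge\theta$, it lies between $0$ and $\mu_i^{k+1}$, because $\theta>1/2$. If $q_i<\theta$, it is $O(w_i^k)$, because $\mu_i^{k+1}>0$. Hence $d_{k+1}=O(\gamma_k)+o_k$.

Next, $w_i^{k+1}=O(w_i^k)$. If $q_i<\theta$, this is $O(\gamma_k)$. If $q_i\ge\theta$, then (25) gives $w_i^k=O(d_{k+1})+o_k$. Altogether, for large $k$,

$$e_{k+1}\le e_k/3+O(\gamma_k).$$

Since $1/3<\rho$, we get $\limsup_ke_k^{1/k}\le\rho$. Both $\mu_i^k$ and $w_i^k$ are at most $e_k$. Therefore $1-q_i\le\rho$ and $q_i^2\le\rho$, which together give $q_i=\theta$.

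(b) By (9), $q_i^k\in[1/2,1)$ for large $k$. The function $t^\theta(1-t)$ attains its maximum on $[0,1]$ at $t=\rho$, with value $\rho^{\theta+1/2}$. Thus $(\mu_i^k)^\theta|s_i^k|$ is multiplied by at most $\rho^{\theta+1/2}$ at each step. Since

$$\min\{\mu_i^k,w_i^k\}^{\theta+1/2}\le(\mu_i^k)^\theta|s_i^k|,$$

we obtain $\min\{\mu^k,w^k\}=O(\rho^k)$.

Moreover, $0\le(2q^k-\mathbf 1)w^k\le w^{k+1}$. Hence (26) yields $d_{k+1}=O(\rho^k)+o_k$. From the identity

$$w^{k+1}=(\mathbf 1-q^k)^2w^k+(2q^k-\mathbf 1)w^k$$

and (25), we get $\|w^{k+1}\|\le\|w^k\|/4+O(d_{k+1})+o_k$. Therefore $e_{k+1}\le e_k/3+O(\rho^k)$ for large $k$, and $e_k=O(\rho^k)$. □

The positivity of the multipliers cannot be omitted from Theorem 3, even under SOSC.

*Example 2* Let $n=1$, $l=0$, $m=2$, $f(x)=x^2/2$ and $g(x)=(-x,-x)$. Then $\bar x=0$ and $\mathcal M=\{0\}$, and both Assumption A and SOSC hold.

Suppose that $x=\mu_1+\mu_2$. Put $\varepsilon_i=\mu_i^+/\mu_i-1/2$ and $c_i=\mu_i/(2s_i^2+\sigma\mu_i)$. Solving (6) gives $x^+=\mu_1^++\mu_2^+$ and

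$$x^+=\frac{x+\sigma(c_1\mu_1+c_2\mu_2)}{2(1+c_1+c_2)},\qquad\varepsilon_i=\frac{\sigma\mu_i/2-x^+}{2s_i^2+\sigma\mu_i}.$$

Let $a>0$ be small. Suppose that $|x|\le a^2$ and that $(s,\mu)/a$ lies in a small fixed neighborhood of $((1,2),(1,-1))$. Then $\sigma=O(a^2)$, and $a(c_1+c_2)$ is close to $3/8$. Hence $x^+=O(a^3)$ and $\varepsilon_i=O(a)$.

Start from $x^0=0$, $s^0=a(1,2)$ and $\mu^0=a(1,-1)$. By (9) and induction, the hypotheses above hold at iterate $k$ with $a$ replaced by $2^{-k}a$, because the deviations $\varepsilon_i^k=O(2^{-k}a)$ have a small sum. Thus the iterates converge, with $s_i^{k+1}/s_i^k\to1/2$ and $\mu_2^k<0$.

## 6 Concluding remarks

At a noncritical multiplier of maximal support, sSQP with squared slacks has two distinct behaviors. With strict complementarity it converges superlinearly from all nearby starting points [13]. Without it, the method converges from an open cone of nearby starting points, with the ratios $\rho$ and $\theta$. Neither the dimensions nor the problem data affect these numbers, and under the sign conditions of Theorem 3 no other limiting slack ratios can occur.

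For two or more weakly active constraints, we have not described the behavior from almost every starting point. Example 2 shows that such a description must take the signs of the multipliers into account. It would be interesting to know whether, under strong SOSC and linear independence of the active gradients, almost every pair $(w,\nu)$ with $w>0$ is golden.
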